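\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Coding Versus Feedback with Dedicated and Shared Servers: A Sharp Factor of Two for Age Deadlines in Large Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ sources that update a monitor through independent, stationary dedicated servers and one exponential shared server. Without feedback, the shared server cannot tell which sources need its help, and the best cyclic schedule can lose a factor of order $N$ in average age of information (AoI). We show that coding across sources removes this growing loss, provided that the shared server can read the samples of all sources, the nodes share a clock and a random seed, and the server statistics are known. Whatever age deadlines a policy with complete feedback meets, a feedback-free code meets $2+\eta$ times those deadlines, with an added violation probability that is exponentially small in the number of shared transmissions per shortest deadline. A converse over all zero-error codes, using slotted erasure links, shows that the factor $2$ cannot be lowered. For average AoI, a feedback-free code is within a universal constant of any policy, for every source and every $N$. Finally, for unit-rate exponential dedicated servers and shared rate $fN$, the smallest deadline that can be met as $N\to\infty$ is $1/f$ with age-agnostic scheduling. With a feedback-free code it is $(1+o(1))\ln(1/f)$ as $f\to0$, the same as with feedback.
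\end{abstract}

\section{Introduction}
A monitor that tracks many remote processes needs a recent sample of each. Recency is measured by the age of information (AoI), which is the current time minus the timestamp of the newest sample that the monitor holds \cite{survey}. One way to protect the AoI against a slow or disrupted link is to add a second path, and the economical way to add it is to share it among many sources.

Liyanaarachchi, Ulukus and Akar \cite{source} studied this architecture with one dedicated server per source and one shared server. In applications such as cislunar relaying, the shared server does not learn in time what the dedicated servers have delivered. They therefore considered \emph{age-agnostic} schedulers. For exponential servers, they found the optimal probabilistic scheduler, proved that cyclic scheduling does at least as well, and gave heuristics for building cycles. This leaves a more basic question: how much freshness must be given up because feedback is absent?

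Within the class of schedulers, the loss is unbounded. If only a few dedicated servers are late at any moment, a blind scheduler spends nearly all of its transmissions on sources that do not need them. However, all paths end at the same monitor, which holds the samples of the punctual sources and knows which sources are late. Hence $K$ parity packets can rescue \emph{any} $K$ late sources. The shared server has to know only roughly how many there are.

The difficulty is timing. A parity is useful only if the dedicated servers deliver the very samples that it combines. The sources must therefore agree on samples in advance and keep sending them while they grow stale. In this paper, we determine the worst-case cost of this agreement. Throughout, the dedicated servers are independent and stationary with known statistics, the shared server is exponential, and coding has the resources listed in Section~\ref{sec:pol}. Our contributions are as follows:
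\begin{itemize}
\item For any policy, even one that codes and knows all future service times, and any deadlines $d_n$, we construct a feedback-free policy for the deadlines $(2+\eta)d_n$. Each violation probability grows by at most $2\exp(-c_0\eta^4\mu\min_nd_n)$, where $\mu$ is the shared rate and $c_0$ is an absolute constant (Theorem~\ref{thm:two}).
\item We prove that no factor below $2$ is possible in general, for linear or nonlinear zero-error codes, even with a shared server that is faster by any fixed factor (Theorem~\ref{thm:sharp}). The same method gives a lower bound on the shared rate needed for a deadline, which is exact under an explicit condition (Theorem~\ref{thm:rate}).
\item We show that the average AoI of every source can be kept within a factor $123$ of its value under any given policy. Age-agnostic schedulers can lose a factor $N/164$ (Theorem~\ref{thm:mean}).
\item For identical exponential dedicated servers, a case of the model in \cite{source}, we show that coding lowers the smallest large-system deadline from $1/f$ to $(1+o(1))\ln(1/f)$, where $f\to0$ is the shared rate per source. Feedback then has no first-order value (Theorem~\ref{thm:exp}).
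\end{itemize}

Section~\ref{sec:rel} reviews earlier work. Sections~\ref{sec:mod} and~\ref{sec:pol} define the system and the policies, and Section~\ref{sec:aoi} analyzes their AoI. Section~\ref{sec:con} constructs the feedback-free policies and Section~\ref{sec:lim} proves the converse. Sections~\ref{sec:exp} and~\ref{sec:num} treat exponential servers, and Section~\ref{sec:end} concludes.

\section{Related Work}\label{sec:rel}
The effect of path diversity and out-of-order delivery on AoI was analyzed in \cite{kam}, and tail bounds for parallel channels were derived in \cite{fidler}. Age-agnostic cyclic schedulers for a single server were developed in \cite{gamgam,scalable}. The role of feedback in scheduling is studied in \cite{munari,zhao,zhu}. These works do not combine the samples of different sources.

On a single erasure channel, \cite{yates} showed that well-chosen fixed redundancy essentially matches incremental redundancy with feedback. Coding across users was shown to lower AoI on broadcast channels with feedback in \cite{chen}, and coding across sources on a common erasure channel without feedback was studied in \cite{singhvi}. These models have no dedicated paths to be protected by a second server.

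Protecting many links by parities on a spare link is the diversity coding of Ayanoglu, I, Gitlin and Mazo \cite{diversity}. That an encoder need not know the side information of its decoder goes back to Slepian and Wolf \cite{sw}. We use both ideas, and also random linear coding \cite{ho}. In those settings, the data to be delivered is given. Here the policy chooses which samples to deliver, and each sample expires. Our counting lemma is a timed version of the acyclic-subgraph bound of index coding \cite{index}.

The closest work is \cite{source}. We keep its topology and its shared server, allow general dedicated servers, and enlarge the class of policies. We are not aware of an earlier comparison between feedback-free coding and policies with feedback in this system.

\section{System Model}\label{sec:mod}
Source-$n$, $1\le n\le N$, can generate a sample $X_n(t)$ at any time $t$. A sample fills one packet and is an element of a finite field $\mathbb F_q$ with $q\ge N$. No relation among different samples is assumed.

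The dedicated server $S_n$ is described by a locally finite random family of \emph{service intervals} $[s_i,r_i]$, with $s_i<r_i\le s_{i+1}$, whose law is invariant under time shifts. A packet is filled at $s_i$ and delivered at $r_i$. Lost packets are left out of the family. This covers work-conserving servers with i.i.d.\ service times of finite mean, slotted erasure links with a random phase, and links with long outages.

The shared server $S$ is work-conserving and exponential, so its service intervals lie between consecutive points of a Poisson process of rate $\mu$. We call the service intervals of a server its \emph{timing}. The $N+1$ timings are independent and are not affected by the policy.

For a closed interval $I$, let $Z_n(I)$ and $Y(I)$ count the service intervals of $S_n$ and of $S$ contained in $I$. Define
\begin{align}
G_n(x)&=\p\big(Z_n([0,x])=0\big),\\
\tilde G_n(x)&=\e\big[2^{-Z_n([0,x])}\big],\qquad \Gamma_n(x)=\int_0^x\tilde G_n(y)\,dy.
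\end{align}
Thus $G_n$ is the tail of the AoI when $S_n$ alone carries fresh samples. The function $\tilde G_n$ is the same tail after each packet is deleted independently with probability $1/2$. Both are nonincreasing, so $\Gamma_n$ is concave.

The monitor is given all samples with timestamps at most $0$. A sample is \emph{decodable} at time $t$ if, for the realized timings and random choices of the policy, it is a function of these initial samples and the packets delivered by $t$. This must hold for all values of the data, so decoding is zero-error. The AoI $\Delta_n(t)$ is $t$ minus the largest timestamp of a decodable source-$n$ sample. We study the violation probability of a deadline $d$ and the average AoI,
\begin{align}
v_n(d)&=\limsup_{H\to\infty}\frac1H\int_0^H\p(\Delta_n(t)>d)\,dt,\\
m_n&=\limsup_{H\to\infty}\frac1H\int_0^H\e[\Delta_n(t)]\,dt.
\end{align}
For the policies that we construct, we write $\hat v_n$ and $\hat m_n$.

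In a \emph{large system}, all dedicated servers have one fixed law with tail $G$, the shared rate is $\mu=fN$, and $N\to\infty$. A class of policies \emph{meets} the deadline $d$ if it contains a sequence of policies with $\frac1N\sum_nv_n(d)\to0$.

\section{Scheduling and Coding Policies}\label{sec:pol}
\subsection{Policy Classes}
In a \emph{general policy}, each packet is an $\mathbb F_q$-valued function of finitely many samples generated no later than its start. A packet on $S_n$ involves source-$n$ only, while a packet on $S$ may involve all sources. The functions are selected measurably from the timings and from independent random coins. A general policy may use the entire past and future of all timings, so it includes every form of delivery feedback.

A policy is \emph{feedback-free} if the functions used on each server are selected from coins and the timing of that server only. Our converse applies to this whole class. Our constructions use less: a dedicated packet is selected from its start time and a fresh coin, so a source never needs to know what it has delivered.

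A \emph{scheduler} is a policy in which every packet is one fresh sample. It is \emph{age-agnostic} if it is feedback-free, as the cyclic and probabilistic schedulers of \cite{source} are. It is \emph{age-aware} if its choices may depend on all past deliveries.

Coding needs resources that scheduling does not. The shared server must read samples of many sources, as a relay near the sources could. The nodes need a common clock, and the monitor reproduces the coins from a common seed. As usual, timestamps and headers are not charged.

\subsection{Anchor Code}
An \emph{anchor code} serves a set of sources, called a class. Its parameters are a frame length $T$, a rate $\nu\le\mu$ and probabilities $\theta_n$. Frame $l$ is $[lT,(l+1)T)$, and the \emph{anchor} of source-$n$ in that frame is $X_n(lT)$. In each frame, source-$n$ is \emph{enrolled} independently with probability $\theta_n$.

The dedicated servers work in one of two modes:
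\begin{itemize}
\item In \emph{hold mode}, every packet carries the anchor of the frame in which it starts.
\item In \emph{split mode}, each packet carries either that anchor or a fresh sample, according to a fair coin. In this mode we take all $\theta_n=1$.
\end{itemize}

Each shared packet is given to the class independently with probability $\nu/\mu$. Fix distinct $\alpha_1,\dots,\alpha_N\in\mathbb F_q$. The $i$th packet of the class that starts in frame $l$ carries
\begin{align}\label{eq:parity}
\sum_{n\text{ enrolled}}\alpha_n^{\,i-1}X_n(lT),
\end{align}
where $0^0=1$. An enrolled source is a \emph{straggler} if its dedicated server has not delivered its anchor by the end of the frame. This has probability $\pi_n=\theta_nG_n(T)$ in hold mode and $\pi_n=\tilde G_n(T)$ in split mode. If there are $j$ stragglers, the monitor subtracts the known anchors from the first $j$ parities and solves a Vandermonde system for the rest.

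\section{AoI Analysis}\label{sec:aoi}
\subsection{Age-Agnostic Scheduler AoI}
Suppose that all dedicated servers have tail $G$, and let $t>x$. We have $\Delta_n(t)>x$ if neither $S_n$ nor $S$ serves a source-$n$ packet entirely within $[t-x,t]$. For an age-agnostic scheduler these two events are independent. Since $\e[Y([t-x,t])]\le\mu x$,
\begin{align}\label{eq:uncoded}
\frac1N\sum_n\p(\Delta_n(t)>x)\ge G(x)\Big(1-\frac{\mu x}N\Big).
\end{align}

\subsection{General Policy AoI}
The first lemma says that every sample decoded before its dedicated server could have carried it costs one shared packet.

\begin{lemma}\label{lem:count}
Fix a general policy, the timings, the coins, and $I=[a,b]$ with $a>0$. Let $B$ be a finite set of triples $(n,s,t)$ with distinct pairs $(n,s)$ and $[s,t]\subseteq I$. Suppose that, for every triple, $Z_n([s,t])=0$ and $X_n(s)$ is determined by the samples before $a$ and the packets delivered by $t$. Then $|B|\le Y(I)$.
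\end{lemma}
\begin{IEEEproof}
Set every sample not indexed by $B$ to zero, which leaves $q^{|B|}$ data arrays. Suppose that two of them produce the same $Y(I)$ shared packets inside $I$. Among the triples at which they differ, choose $(n,s,t)$ with the smallest $t$.

A shared packet delivered by $t$ lies inside $I$ or starts before $a$, so it is the same for both arrays. A packet on $S_{n'}$ with interval $[u,r]$, $r\le t$, can differ only if $u\ge s'$ for some differing triple $(n',s',t')$. But $t\le t'$ then gives $[u,r]\subseteq[s',t']$, contrary to $Z_{n'}([s',t'])=0$. Thus all packets delivered by $t$ agree, and so does $X_n(s)$. This contradiction shows that $q^{|B|}\le q^{Y(I)}$.
\end{IEEEproof}

A \emph{genie} is an idealized system in which the dedicated servers carry fresh samples and each Poisson point of $S$ is assigned to at most one source. The age of that source drops to zero at that point. The assignment may use any information.

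\begin{lemma}\label{lem:genie}
For every general policy there is a genie whose ages are no larger, for all sources and all $t\ge0$.
\end{lemma}
\begin{IEEEproof}
Suppose that $X_n(s)$, $s>0$, first becomes decodable at $t$. Call $[s,t]$ a rescue interval of source-$n$ if $Z_n([s,t])=0$. By Lemma~\ref{lem:count}, no closed interval contains more rescue intervals than Poisson points. Applying this to each component of the union of finitely many rescue intervals verifies Hall's condition for matching them to distinct Poisson points inside them.

Scan the points in increasing order, and give each to the unmatched rescue interval that contains it and ends first, with a fixed rule for ties. For finitely many intervals, this rule produces a maximum matching \cite{glover}. Only finitely many rescue intervals end by any given time, and they have priority over the rest. Hence all are matched.

Assign each matched point to the source of its interval. Now, whenever $X_n(s)$ first becomes decodable at $t$, the interval $[s,t]$ contains a service interval of $S_n$ or a point assigned to $n$. Either gives the genie a sample at least as recent by time $t$.
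\end{IEEEproof}

The next lemma, proved in Appendix~\ref{app:bench}, contains all that we need about a competing policy.

\begin{lemma}\label{lem:bench}
For every general policy there are $f_n\ge0$ with $\sum_nf_n\le\mu$ such that, for all $n$ and $x>0$,
\begin{align}
G_n(x)&\le v_n(x)+f_nx,\label{eq:b1}\\
\Gamma_n(x)&\le3m_n+f_nx^2/2,\label{eq:b2}\\
\Gamma_n(x)&\le3m_n(1+\mu x).\label{eq:b3}
\end{align}
\end{lemma}

\subsection{Anchor Code AoI}
For $\beta>1$ and $\kappa>0$, define
\begin{align}\label{eq:dphi}
\delta=e^{-\kappa(\sqrt\beta-1)^2},\quad
\Phi=1+\min\Big\{\frac1{\beta-1},\frac{\delta}{\sqrt\beta-1}\Big\}.
\end{align}
The following estimate is proved in Appendix~\ref{app:poi}.

\begin{lemma}\label{lem:poi}
Let $K$ be a finite sum of independent Bernoulli variables with $\e[K]\le\kappa$. Let $g(j)=\p(M<j)$, where $M$ is Poisson with mean $\beta\kappa$. Then $\e[g(K)]\le\delta$ and $\e[1/(1-g(K))]\le\Phi$.
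\end{lemma}

\begin{lemma}\label{lem:anchor}
Suppose that an anchor code satisfies $2+\sum_n\pi_n\le\kappa$, with the sum over its class, and $\nu T=\beta\kappa$ with $\beta>1$. Then every source in the class has
\begin{align}
\hat v_n(2T)&\le G_n(T)(1-\theta_n+\delta)&&\text{in hold mode},\label{eq:hold}\\
\hat m_n&\le\Gamma_n\big((\tfrac12+\Phi)T\big)&&\text{in split mode}.\label{eq:split}
\end{align}
\end{lemma}
\begin{IEEEproof}
Run the code on the whole time axis and ignore the initial samples, which can only help. Let $M_l$ count the shared packets of the class that start in frame $l$. The $M_l$ are independent Poisson variables with mean $\nu T$. All of these packets, except possibly the last, are delivered within the frame.

Fix $n$, and let $K_l$ be $2$ plus the number of stragglers other than $n$. Call frame $l$ \emph{good} if $M_l\ge K_l$. At the end of a good frame, all enrolled anchors are decodable. The set of good frames is independent of $S_n$ and of the coins of source-$n$. Each $K_l$ satisfies the hypothesis of Lemma~\ref{lem:poi}, so a frame is bad with probability at most $\delta$.

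In hold mode, $\Delta_n\le2T$ throughout frame $l+1$ unless the anchor of frame $l$ was not decoded by the end of frame $l$. This requires that $S_n$ did not deliver it, and also that $n$ was not enrolled or the frame was bad. This proves \eqref{eq:hold}.

In split mode, the $K_l$ may be strongly dependent, but they have a common law, say that of $K$. Conditioning on them and applying H\"older's inequality, any $L$ given frames are all bad with probability
\begin{align}
\e\Big[\prod_lg(K_l)\Big]\le\e[g(K)^L].
\end{align}
Let $t=lT+u$ with $0\le u<T$, and let $l-J$ be the last good frame before frame $l$. Then $\e[J]\le\sum_{L\ge0}\e[g(K)^L]\le\Phi$.

The age $\Delta_n(t)$ is at most the minimum of $u+JT$ and the age provided by the fresh packets on $S_n$. The latter has tail $\tilde G_n$ and is independent of $J$. Therefore $\e[\Delta_n(t)]\le\e[\Gamma_n(u+JT)]$. Averaging over $u$ and using the concavity of $\Gamma_n$ gives \eqref{eq:split}.
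\end{IEEEproof}

\section{Feedback-Free Policy Construction}\label{sec:con}
\subsection{Sharing the Server Among Classes}\label{sec:cls}
Different sources need different frame lengths. Suppose that we are given rates $f_n$ with $\sum_nf_n\le\mu$ and time scales $\tau_n\in(0,\infty)$ such that
\begin{align}\label{eq:need}
\pi_n\le f_n\tau_n\quad\text{for every frame length }T\ge\tau_n.
\end{align}
For parameters $\beta>1$ and $k\ge2$, set
\begin{align}
T_0=\frac{\beta^3k}{(\beta-1)^2\mu},\qquad T_j=\beta^jT_0.
\end{align}
Place source-$n$ in the class $C_j$ with the least $j\ge0$ such that $T_j\ge\beta^2\tau_n$. Its frame length then satisfies
\begin{align}\label{eq:frame}
\tau_n\le T_j\le\max\{T_0,\beta^3\tau_n\}.
\end{align}
Class $C_j$ runs an anchor code with frame length $T_j$ and rate $\nu_j=\beta\kappa_j/T_j$, where $\kappa_j=k+\sum_{n\in C_j}f_n\tau_n$. These rates fit on the shared server, since
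\begin{align}
\sum_j\nu_j\le\frac{\beta^2k}{(\beta-1)T_0}+\frac1\beta\sum_nf_n\le\frac{\beta-1}\beta\mu+\frac\mu\beta=\mu.
\end{align}
Packets given to no class carry zero. Lemma~\ref{lem:anchor} applies to every class. Since $\kappa_j\ge k$, we may evaluate $\delta$ and $\Phi$ at $\kappa=k$ for all of them.

\subsection{Age Deadlines}
\begin{theorem}\label{thm:two}
There is an absolute constant $c_0>0$ with the following property. For every system of Section~\ref{sec:mod}, every general policy, all deadlines $d_n>0$ and every $\eta\in(0,1]$, there is a feedback-free policy with
\begin{align}\label{eq:main}
\hat v_n\big((2+\eta)d_n\big)\le v_n(d_n)+2e^{-c_0\eta^4\mu d_{\min}}
\end{align}
for all $n$, where $d_{\min}=\min_nd_n$.
\end{theorem}
\begin{IEEEproof}
Take $f_n$ from Lemma~\ref{lem:bench}. Use hold mode with $\tau_n=d_n$ and $\theta_n=\min\{1,f_nd_n/G_n(d_n)\}$, where $\theta_n=1$ if $G_n(d_n)=0$. Then \eqref{eq:need} holds. For $T\ge d_n$, \eqref{eq:b1} gives
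\begin{align}\label{eq:unenrolled}
G_n(T)(1-\theta_n)\le\big(G_n(d_n)-f_nd_n\big)^+\le v_n(d_n).
\end{align}
Choose $\beta=1+\eta/7$ and $k=(\beta-1)^2\mu d_{\min}$. Then $2\beta^3\le2+\eta$, and $\sqrt\beta-1\ge\eta/21$ gives
\begin{align}
k(\sqrt\beta-1)^2\ge c_0\eta^4\mu d_{\min},\qquad c_0=147^{-2}.
\end{align}
If $k<2$, the right side of \eqref{eq:main} exceeds $1$ and there is nothing to prove. Otherwise, apply the construction of Section~\ref{sec:cls}. Here $T_0=\beta^3d_{\min}$, so by \eqref{eq:frame} the frame length of source-$n$ lies in $[d_n,\beta^3d_n]$. Now \eqref{eq:hold} and \eqref{eq:unenrolled} give \eqref{eq:main}.
\end{IEEEproof}

The error term does not depend on the laws of the dedicated servers. In a large system it decays exponentially in $N$. Hence, if general policies meet $d$, feedback-free policies meet every deadline above $2d$.

The competing policy need not be known. Given target violation probabilities $\epsilon_n$, put $f_n=(G_n(d_n)-\epsilon_n)^+/d_n$. If $\sum_nf_n>\mu$, no policy attains the targets, by \eqref{eq:b1}. Otherwise, the same construction gives \eqref{eq:main} with $\epsilon_n$ in place of $v_n(d_n)$.

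\subsection{Average AoI}
Hold mode can raise the average AoI, because it keeps a fast dedicated server from sending fresh samples. Split mode limits this loss to a constant factor.

\begin{theorem}\label{thm:mean}
Consider the system of Section~\ref{sec:mod}.
\begin{enumerate}
\item[(a)] For every general policy, there is a feedback-free policy with $\hat m_n\le123\,m_n$ for all $n$.
\item[(b)] For every $\eta>0$ and every general policy, there is a feedback-free policy with $\hat m_n\le\max\{(9+\eta)m_n,\,C_\eta/\mu\}$ for all $n$, where $C_\eta$ depends only on $\eta$.
\item[(c)] For every $N\ge2$, there is a system with identical work-conserving dedicated servers and i.i.d.\ service times in which every age-agnostic scheduler has $\frac1N\sum_nm_n\ge1/4$, while a feedback-free policy has $\hat m_n\le41/N$ for all $n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take $f_n$ from Lemma~\ref{lem:bench}. A source with $m_n=\infty$ or $f_n=0$ joins no class and sends fresh samples. In the latter case, \eqref{eq:b2} gives $\hat m_n\le3m_n$.

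For the other sources, use split mode with $\tau_n=\sqrt{6m_n/f_n}$. This is positive by \eqref{eq:b3}, since $\tilde G_n>0$. From \eqref{eq:b2} we get $\Gamma_n(\tau_n)\le6m_n$. Hence, for $T\ge\tau_n$,
\begin{align}
\pi_n=\tilde G_n(T)\le\Gamma_n(\tau_n)/\tau_n\le f_n\tau_n,
\end{align}
which is \eqref{eq:need}. Concavity also gives $\Gamma_n(x)\le6m_nx/\tau_n$ for $x\ge\tau_n$. A source in $C_j$ with $j\ge1$ has $T_j\le\beta^3\tau_n$, so \eqref{eq:split} yields
\begin{align}\label{eq:cj}
\hat m_n\le6\beta^3(\tfrac12+\Phi)\,m_n.
\end{align}
For a source in $C_0$, put $x_0=(\frac12+\Phi)T_0$. By \eqref{eq:split} and \eqref{eq:b3},
\begin{align}\label{eq:c0}
\hat m_n\le\min\{x_0,\ 3(1+\mu x_0)m_n\}.
\end{align}

For (a), take $\beta=k=2$. Then $\Phi\le2$ and $T_0=16/\mu$, so \eqref{eq:cj} and \eqref{eq:c0} give the factors $120$ and $123$. For (b), take $\beta$ close to $1$, and then $k$ so large that $6\beta^3(\frac12+\Phi)\le9+\eta$. Set $C_\eta=\mu x_0$. Part (c) is proved in Appendix~\ref{app:sep}.
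\end{IEEEproof}

Part (a) holds source by source, so it applies to the weighted AoI $\sum_nw_nm_n$ of \cite{source} for any weights. We do not claim that the constants $123$ and $9$ are sharp.

\section{Limits of Feedback-Free Policies}\label{sec:lim}
A feedback-free policy behaves in the same way on all other servers whether or not $S_n$ is in an outage. We therefore examine the samples that would reach the monitor if $S_n$ were silent.

\subsection{Three Inequalities}
Fix a feedback-free policy and a window $I=[a,a+W]$ with $a>0$. For $s\in I$, let $t_n(s)$ be the first time at which $X_n(s)$ is determined by the samples before $a$ and the packets delivered on servers other than $S_n$. Define
\begin{align}
A_n&=\{s\in I:t_n(s)\le a+W\},\\
\sigma_n(s)&=t_n(s)-s\ge0,\\
U_n(d)&=\sum_{s\in A_n}\big(d-\sigma_n(s)\big)^+.
\end{align}

\begin{lemma}\label{lem:conv}
For every feedback-free policy and $0<d\le W$,
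\begin{align}
\int_I\p(\Delta_n(t)>d)\,dt&\ge G_n(W)\big(W-d-\e[U_n(d)]\big),\label{eq:v1}\\
\sum_n\e\sum_{s\in A_n}G_n(\sigma_n(s))&\le\mu W,\label{eq:v2}\\
\sum_n\e|A_n|&\le\sum_n\e[Z_n(I)]+\mu W.\label{eq:v3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Once the samples before $a$ are fixed, the packets with service intervals inside $I$ determine all samples indexed by the sets $A_n$. Counting values gives $\sum_n|A_n|\le\sum_nZ_n(I)+Y(I)$. Thus the sets are finite and \eqref{eq:v3} holds.

The pair $(A_n,t_n)$ depends only on the timings and encoding functions of the servers other than $S_n$. Since the policy is feedback-free, this pair is independent of the timing of $S_n$.

Apply Lemma~\ref{lem:count} to all triples $(n,s,t_n(s))$ with $s\in A_n$ and $Z_n([s,t_n(s)])=0$. Given $(A_n,t_n)$, the last event has probability $G_n(\sigma_n(s))$. Taking expectations proves \eqref{eq:v2}.

Finally, suppose that $Z_n(I)=0$. Then every packet delivered by $S_n$ up to time $a+W$ involves only samples before $a$. If $\Delta_n(t)\le d$ for some $t\in[a+d,a+W]$, there must be an $s\in A_n$ with $t_n(s)\le t\le s+d$. Such times have total length at most $U_n(d)$. The event $Z_n(I)=0$ has probability $G_n(W)$ and is independent of $U_n(d)$, which proves \eqref{eq:v1}.
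\end{IEEEproof}

\subsection{The Factor Two Is Sharp}
\begin{theorem}\label{thm:sharp}
Let $1\le c<2$ and $\rho\ge1$. There are a slotted erasure link and constants $f,d,\epsilon_0>0$ such that the following hold when the dedicated servers are $N$ independent copies of this link.
\begin{enumerate}
\item[(a)] With $\mu=fN$, an age-aware scheduler has $v_n(d)\le e^{-\Omega(N)}$ for all $n$.
\item[(b)] With $\mu=\rho fN$, every feedback-free policy has $\frac1N\sum_nv_n(cd)\ge\epsilon_0$, for every $N$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Choose $\eta>0$ such that $d=1+3\eta$ and $x=cd$ satisfy $x<2$. Put
\begin{align}
f=\frac{2-x}{8\rho},\qquad W=\Big\lceil\frac8{2-x}\Big\rceil,\qquad\epsilon=\frac{f\eta}2.
\end{align}
The link has slots $[V+i,V+i+\eta]$, $i\in\mathbb Z$, where $V$ is uniform on $[0,1)$. Each slot is erased independently with probability $\epsilon$. For a window $I$ of length $W$, we have $Z_n(I)\le W$. Moreover,
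\begin{align}
G(1+\eta)\le\epsilon,\qquad G(\sigma)\ge(1-\sigma)^+,\qquad G(W)\ge\epsilon^W.
\end{align}

(a) Use frames of length $\eta$. At the start of each frame, list the sources whose newest sample delivered by the dedicated server is older than $1+\eta$. Serve them in turn with the shared packets that start in the frame. The size of the list is binomial with mean at most $f\eta N/2$. The number of starts is an independent Poisson variable with mean $f\eta N$. By Lemma~\ref{lem:poi}, the whole list is served within the frame, except with probability $e^{-\Omega(N)}$. In that case, every age is at most $1+3\eta$ throughout the next frame.

(b) Since $x\ge1$, every $\sigma\ge0$ satisfies
\begin{align}
(x-\sigma)^+\le(x-1)+(1-\sigma)^+\le(x-1)+G(\sigma).
\end{align}
Sum this over $s\in A_n$ and over $n$, and use \eqref{eq:v2} and \eqref{eq:v3}:
\begin{align}
\frac1N\sum_n\e[U_n(x)]\le(x-1)(1+\rho f)W+\rho fW.
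\end{align}
Now average \eqref{eq:v1} over the sources and over the windows $[iW,(i+1)W]$, $i\ge1$. We obtain
\begin{align}
\frac1N\sum_nv_n(x)\ge\epsilon^W\Big(2-x-x\rho f-\frac xW\Big)\ge\epsilon^W\,\frac{2-x}2.
\end{align}
The last quantity is the required $\epsilon_0$.
\end{IEEEproof}

The proof shows where the factor comes from. When the shared rate is small, \eqref{eq:v3} allows only about one protected sample per source and slot period. By \eqref{eq:v2}, that sample cannot be decoded until about one period has passed. It must then remain in use for a second period.

\subsection{The Shared Rate Needed for a Deadline}
For a tail $G$, define
\begin{align}\label{eq:R}
R(d)=\inf_{0\le\sigma<d}\frac{G(\sigma)}{d-\sigma}.
\end{align}

\begin{theorem}\label{thm:rate}
Consider a large system with $G(x)>0$ for all $x$. If feedback-free policies meet $d$, then $f\ge R(d)$. Conversely, they meet $d$ if $f>G(\sigma)/(d-\sigma)$ for some $\sigma\in[0,d/2]$. Hence $R(d)$ is the exact threshold whenever the infimum in \eqref{eq:R} is attained in $[0,d/2]$.
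\end{theorem}
\begin{IEEEproof}
We have $R(d)>0$ and $R(d)(d-\sigma)^+\le G(\sigma)$. Thus \eqref{eq:v2} gives $\frac1N\sum_n\e[U_n(d)]\le fW/R(d)$. Averaging \eqref{eq:v1} as before,
\begin{align}
\frac1N\sum_nv_n(d)\ge G(W)\Big(1-\frac dW-\frac f{R(d)}\Big).
\end{align}
If $f<R(d)$, the right side is positive for a large fixed $W$ and does not depend on $N$.

For the second claim we may assume $\sigma>0$, since $f>1/d$ implies the hypothesis for small positive $\sigma$. Put $T=d-\sigma\ge\sigma$ and choose an integer $L\ge T/\sigma$. Divide the sources into $L$ nearly equal groups, and shift the frames of group $i$ by $iT/L$. Each group uses hold mode with every source enrolled. It sends the parities \eqref{eq:parity} in all shared packets that start in the first $T/L$ time units of its frame.

The number of these packets is Poisson with mean $fNT/L$. At time $\sigma$ into the frame, the number of anchors not yet delivered by the dedicated servers is binomial with mean $G(\sigma)N/L+O(1)$. Since $fT>G(\sigma)$, Lemma~\ref{lem:poi} shows that all anchors are decodable at that time with probability tending to one. The ages in the group then stay at most $\sigma+T=d$ for the next $T$ time units.
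\end{IEEEproof}

\section{Exponential Dedicated Servers}\label{sec:exp}
We return to the servers of \cite{source}, with all dedicated rates equal to $1$. Then $G(x)=(1+x)e^{-x}$. Let $d_{\rm agn}(f)$, $d_{\rm ff}(f)$ and $d_{\rm gen}(f)$ be the infima of the deadlines met in the large system by age-agnostic schedulers, feedback-free policies and general policies. Here a dedicated server usually sends many packets within one deadline. It can therefore protect several anchors at once, and the factor two disappears as $f\to0$.

\begin{theorem}\label{thm:exp}
For unit-rate exponential dedicated servers, $d_{\rm agn}(f)=1/f$. As $f\to0$,
\begin{align}
\ln\frac1f\le d_{\rm gen}(f)\le d_{\rm ff}(f)\le(1+o(1))\ln\frac1f.
\end{align}
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:uncoded}, $d_{\rm agn}(f)\ge1/f$. Under round robin, every age is at most the time back to the $(N+1)$st most recent Poisson point. This time converges to $1/f$ in probability, which gives equality. If general policies meet $d$, summing \eqref{eq:b1} over $n$ gives $(1+d)e^{-d}\le fd$. Hence $d\ge\ln(1/f)$.

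For the upper bound, fix an integer $L\ge2$ and a frame length $T$. Group the frames into blocks of $N$ frames. All shared packets carry the parities \eqref{eq:parity}, with every source enrolled. Each dedicated packet carries an independent, uniformly random linear combination of the anchors that its source has generated so far in the current block.

Suppose that frames $l,\dots,l+L-1$ lie in one block, and let $I_l=[lT,(l+L)T]$. For each such frame $i$, consider the packets of $S_n$ that lie inside $I_l$ and start in frame $i$. Form the matrix of their coefficients on the anchors $l,\dots,i$. Call source-$n$ \emph{late for $l$} if none of these $L$ matrices has full column rank. If the source is not late and its earlier anchors in the block are known, then its anchor $l$ is decodable at time $(l+L)T$.

If $Z_n(I_l)\ge L^2$, one of the matrices has at least $L$ rows. It has at most $L$ columns, so it fails to have full column rank with probability at most $1/(q-1)$. Also, $Z_n(I_l)<L^2$ means that $I_l$ contains at most $L^2$ points of a unit-rate Poisson process. Thus the sources are late independently, each with probability at most
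\begin{align}
(1+LT)^{L^2}e^{-LT}+\frac1{q-1}.
\end{align}
The second term vanishes as $N\to\infty$, since $q\ge N$. Suppose that
\begin{align}\label{eq:expcond}
(1+LT)^{L^2}e^{-LT}<fT.
\end{align}
By Lemma~\ref{lem:poi}, the parities of frame $l$ delivered within that frame are at least as many as the sources late for $l$, except with probability $e^{-\Omega(N)}$.

When this holds for all such $l$ in a block, induction on $l$ shows that the anchors $l$ of all sources are decodable at time $(l+L)T$. All ages are then at most $(L+1)T$, except possibly in the first $L$ frames of the block. Therefore
\begin{align}
\hat v_n\big((L+1)T\big)\le L/N+Ne^{-\Omega(N)}\to0.
\end{align}
The choice $LT=(1+1/L)\ln(1/f)$ satisfies \eqref{eq:expcond} for all small $f$. It gives $d_{\rm ff}(f)\le(1+1/L)^2\ln(1/f)$, and $L$ is arbitrary.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab:num} evaluates our bounds for $N=1000$ unit-rate exponential dedicated servers and $\mu=10$. The shared server thus adds one percent to the total service rate. The middle column is the lower bound \eqref{eq:uncoded}, which applies to every cyclic or probabilistic scheduler. The last column is the upper bound \eqref{eq:hold} for a single class in hold mode, with $T=d/2$, $\nu=\mu$, $\theta_n=1$ and $\kappa=2+NG(T)$. The entries come from these formulas and involve no simulation. The gain is in the tail of the AoI, and hold mode does not improve the average AoI in this example.

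\begin{table}[h]
\centering
\caption{Violation probability averaged over the sources.}
\label{tab:num}
\begin{tabular}{|c|c|c|}
\hline
Deadline $d$ & Any age-agnostic scheduler & Anchor code\\
\hline
$12$ & $\ge7.0\times10^{-5}$ & $\le2.4\times10^{-7}$\\
\hline
$14$ & $\ge1.0\times10^{-5}$ & $\le3.9\times10^{-15}$\\
\hline
$16$ & $\ge1.6\times10^{-6}$ & $\le1.0\times10^{-22}$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}
When a shared exponential server can code across sources with independent dedicated servers, feedback is worth at most a factor of two in age deadlines in large systems, and this factor is sharp. In average AoI it is worth at most a universal constant, for any number of sources. Neither statement holds for age-agnostic scheduling alone.

Several questions remain open. The sharp constant for average AoI is not known. Our extremal example is a slotted erasure link, and the worst deadline factor among work-conserving servers with i.i.d.\ service times may be smaller than two. Our guarantees also rely on independent dedicated servers with known statistics.

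\appendices
\section{Proof of Lemma~\ref{lem:bench}}\label{app:bench}
By Lemma~\ref{lem:genie}, it suffices to consider a genie. Let $P_n(I)$ count the points in $I$ assigned to source-$n$. Choose a sequence $H\to\infty$ along which $\e[P_n([0,H])]/H$ converges for every $n$, and call the limits $f_n$. Then $\sum_nf_n\le\mu$. For $t>y$,
\begin{align}\label{eq:cover}
\mathbf 1_{\{Z_n([t-y,t])=0\}}\le\mathbf 1_{\{\Delta_n(t)>y\}}+P_n([t-y,t]).
\end{align}
Taking expectations and time averages along the sequence gives \eqref{eq:b1}.

Next, keep the assignment and delete each packet of $S_n$ independently with probability $1/2$. Let $\tilde\Delta_n$ be the resulting age. We claim that
\begin{align}\label{eq:thin}
\e\int_0^H\tilde\Delta_n(t)\,dt\le3\,\e\int_0^H\Delta_n(t)\,dt.
\end{align}
Fix the original sample path. Let $(s_i,r_i)$, $1\le i\le j$, be the generation and delivery times of the updates that lower $\Delta_n$ in $(0,H]$. Both sequences are increasing. Put $s_0=r_0=0$ and $s_{j+1}=r_{j+1}=H$, and write $a_i=r_{i+1}-r_i$ and $b_i=s_{i+1}-s_i$. The area $Q$ under $\Delta_n$ satisfies
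\begin{align}
2Q&=\sum_{i=0}^j\big[(r_{i+1}-s_i)^2-(r_i-s_i)^2\big]\ge\sum_ia_i^2,\\
2Q&=\sum_{i=0}^j\big[(r_{i+1}-s_i)^2-(r_{i+1}-s_{i+1})^2\big]\ge\sum_ib_i^2.
\end{align}
The two sums are equal because $r_0-s_0=r_{j+1}-s_{j+1}=0$.

On $[r_i,r_{i+1})$, deletion raises the age by at most the sum of $b_{i-h}$ over those $h\in\{1,\dots,i\}$ for which the updates $i-h+1,\dots,i$ are all deleted. Each such event has probability at most $2^{-h}$. By the Cauchy--Schwarz inequality, the expected added area is at most
\begin{align}
\sum_{h\ge1}2^{-h}\sum_{i\ge h}a_ib_{i-h}\le2Q.
\end{align}
This proves \eqref{eq:thin}.

Apply \eqref{eq:cover} to the system with deletions, integrate over $y\in[0,x]$, and take expectations and time averages. Together with \eqref{eq:thin}, this gives \eqref{eq:b2}.

Finally, for $y<t$, we have $\tilde\Delta_n(t)>y$ whenever $[t-y,t]$ contains neither a surviving service interval nor a Poisson point of $S$. This has probability $\tilde G_n(y)e^{-\mu y}$. Both factors are nonincreasing, so \eqref{eq:thin} and Chebyshev's integral inequality give
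\begin{align}
3m_n\ge\int_0^x\tilde G_n(y)e^{-\mu y}dy\ge\Gamma_n(x)\frac{1-e^{-\mu x}}{\mu x}\ge\frac{\Gamma_n(x)}{1+\mu x}.
\end{align}
This is \eqref{eq:b3}.

\section{Proof of Lemma~\ref{lem:poi}}\label{app:poi}
Let $\lambda=\beta\kappa$ and $(j)_r=j(j-1)\cdots(j-r+1)$. If the Bernoulli means are $p_i$, the generating function of $K$ is $\prod_i(1+p_i(z-1))$. Differentiating it $r$ times gives, for $z\ge1$,
\begin{align}\label{eq:fact}
\e[z^K(K)_r]\le(z\kappa)^re^{\kappa(z-1)}.
\end{align}
Since $\p(M\ge j)\ge\p(M=j)$,
\begin{align}\label{eq:erl}
\frac1{1-g(j)}=1+\frac{\p(M<j)}{\p(M\ge j)}\le\sum_{r\ge0}\frac{(j)_r}{\lambda^r}.
\end{align}
With $z=1$ in \eqref{eq:fact}, this yields $\e[1/(1-g(K))]\le1+1/(\beta-1)$.

Now take $z=\sqrt\beta$, for which $e^{\kappa(z-1)-\lambda(1-1/z)}=\delta$. Markov's inequality gives
\begin{align}\label{eq:mark}
g(j)\le\e[z^{j-1-M}]=z^{j-1}e^{-\lambda(1-1/z)}.
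\end{align}
By \eqref{eq:fact} with $r=0$, we get $\e[g(K)]\le\delta$. Multiplying \eqref{eq:erl} by \eqref{eq:mark} and using \eqref{eq:fact} again,
\begin{align}
\e\Big[\frac{g(K)}{1-g(K)}\Big]\le\frac\delta z\sum_{r\ge0}z^{-r}=\frac\delta{\sqrt\beta-1}.
\end{align}
Adding $1$ gives the second bound in the definition of $\Phi$.

\section{Proof of Theorem~\ref{thm:mean}(c)}\label{app:sep}
Let $\mu=1$. Each dedicated service time equals $2N$ with probability $p$ and a small number $\xi$ otherwise. Choose $p$ so that long services occupy a fraction $1/N$ of the time. For fixed $N$, we have $p\to0$ as $\xi\to0$.

A given time lies in the second half of a long service with probability $1/(2N)$, so $G(N)\ge1/(2N)$. Integrating \eqref{eq:uncoded} over $x\in[0,N]$ shows that every age-agnostic scheduler has
\begin{align}
\frac1N\sum_nm_n\ge G(N)\,\frac N2\ge\frac14.
\end{align}

Let $L$ be an integer with $(L+1)\xi\le1/N$. If time $0$ lies in a short service and the next $L$ services are short, then $Z_n([0,1/N])\ge L$. Therefore
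\begin{align}
\tilde G_n(1/N)\le1/N+Lp+2^{-L}.
\end{align}
Choose $L$ large and then $\xi$ small, so that the right side is at most $2/N$. Use a single class in split mode with $T=8$ and $\nu=1$. Lemma~\ref{lem:anchor} applies with $\kappa=4$, $\beta=2$ and $\Phi\le2$. It gives
\begin{align}
\hat m_n\le\Gamma_n(20)\le\frac1N+20\cdot\frac2N=\frac{41}N.
\end{align}

\end{document}
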